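# A Short Proof of the Descent Theorem for the Core Components Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña and Yohai (2025) forecast high dimensional time series with a few sparse linear combinations of the predictors, called core components. These are computed by soft thresholding steps applied to a prediction loss with an $L^1/L^2$ penalty. The main theorem on this algorithm states that a small step from a non-critical point decreases the penalized loss. We give a proof of a few lines: a small thresholding step is exactly an ordinary gradient step for a smooth function that agrees with the penalized loss along the step. The proof uses only the definition of soft thresholding and the chain rule, and it also gives the exact first order decrease. It follows that the limit points of the algorithm are critical.

*Keywords:* Core components; Critical points; Lasso; Proximal gradient; Soft thresholding.

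## 1 Introduction

Sparse estimation is a common way of obtaining forecasts when there are many predictors and few observations. The penalties that produce sparsity are not differentiable at vectors with null coefficients, so some argument is needed to show that the steps of a fitting algorithm improve the objective function. In this article we study this question for the core components of Peña and Yohai (2025).

These authors proved that their step decreases the penalized loss at any non-critical point (their Theorem 1), and deduced that the limit points of the iterations are critical (their Theorem 2). Their proof of the first result divides the coordinates into five classes and moves the null coordinates a distance $\delta$ away from zero. It then applies the mean value theorem and lets $\delta\to0$ in each class, with separate bounds. We take this result, which occupies most of their appendix, as the main theorem. Their remaining theorems deal with the unpenalized estimators and are not considered here.

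A second approach to results of this kind is the sufficient decrease argument for proximal gradient methods. It characterizes the step as the solution of a minimization problem and compares the resulting gain with a Taylor remainder. See Beck (2017, Lemma 10.4) for convex penalties, Bolte et al. (2014, Lemma 2) for nonconvex ones, and Kanzow and Mehlitz (2022, Lemma 3.3) for losses without a Lipschitz gradient. Related algorithms are analyzed by Chen et al. (2020) under orthonormality constraints and by Zhang et al. (2023) for the $L^1/L^2$ penalty.

A third approach, which is the closest to ours, relies on piecewise linearity. Bertsekas (1982) used the fact that, under sign constraints, a projected step follows a straight line when the step size is small. Andrew and Gao (2007) exploited the linearity of the $L^1$ norm on each orthant, and the vector $\mathbf d$ defined below is the analogue of their pseudo-gradient. Solntsev et al. (2015) separated the thresholding step into its parts on the null and the non-null coordinates.

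We combine these ideas with the well known expression of soft thresholding as the identity minus a clipping function (see Parikh and Boyd, 2014). Our contribution is the resulting proof, in which a single constant vector describes both the step and the penalty along it. In this way the theorem reduces to the computation of one gradient.

Section 2 defines the loss and the algorithm. Section 3 states the two theorems, Section 4 compares the argument with the alternatives, and Section 5 concludes. Both proofs are in the Appendix, and they use no result from the works cited above.

## 2 The Core Components and Their Computation

### 2.1 The penalized loss

Suppose that $\mathbf y_{t+h}\in\mathbb R^q$ is to be predicted from $\mathbf x_t\in\mathbb R^p$ by means of the component $\mathbf x_t'\boldsymbol\beta$ and $k$ of its lags. For the $n$ available times, let $\mathbf Y$ be the matrix with rows $\mathbf y_{t+h}'$, and let $\mathbf F(\boldsymbol\beta)$ be the matrix with rows $(\mathbf x_t'\boldsymbol\beta,\dots,\mathbf x_{t-k}'\boldsymbol\beta)$. For components after the first, $\mathbf Y$ is replaced by the current residuals.

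The least squares residuals are

$$\mathbf E(\boldsymbol\beta)=\mathbf Y-\mathbf F(\boldsymbol\beta)\big(\mathbf F(\boldsymbol\beta)'\mathbf F(\boldsymbol\beta)\big)^{-1}\mathbf F(\boldsymbol\beta)'\mathbf Y .$$

They are defined on the open set $\Omega$ where $\mathbf F(\boldsymbol\beta)$ has full column rank, which does not contain the origin. This rank condition is implicit in Peña and Yohai (2025), whose loss involves the same inverse.

Let $G^*(\boldsymbol\beta)$ be either the trace or the determinant of $\mathbf E(\boldsymbol\beta)'\mathbf E(\boldsymbol\beta)/n$. In both cases $G^*$ is a rational function whose denominator does not vanish on $\Omega$, and so it is continuously differentiable there. Given $\lambda\ge0$, the function to be minimized is

$$RG^*(\boldsymbol\beta)=G^*(\boldsymbol\beta)+\lambda\frac{\|\boldsymbol\beta\|_1}{\|\boldsymbol\beta\|_2},\qquad \boldsymbol\beta\in\Omega. \tag{1}$$

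Neither $\Omega$ nor $RG^*$ changes when $\boldsymbol\beta$ is multiplied by a nonzero scalar, and the algorithm works with unit vectors.

### 2.2 The algorithm and its critical points

For $\boldsymbol\beta\in\Omega$ with $\|\boldsymbol\beta\|_2=1$, put

$$\mathbf g(\boldsymbol\beta)=\nabla G^*(\boldsymbol\beta)-\lambda\|\boldsymbol\beta\|_1\boldsymbol\beta . \tag{2}$$

The soft thresholding function with threshold $\gamma\ge 0$ is

$$S_\gamma(v)=\begin{cases}v-\gamma&\text{if } v>\gamma,\\ 0&\text{if } |v|\le\gamma,\\ v+\gamma&\text{if } v<-\gamma,\end{cases} \tag{3}$$

and $\mathbf S_\gamma$ applies it to each coordinate of a vector. A step of size $\eta>0$ from $\boldsymbol\beta$ leads to

$$\mathbf b_\eta(\boldsymbol\beta)=\mathbf S_{\eta\lambda}\big(\boldsymbol\beta-\eta\,\mathbf g(\boldsymbol\beta)\big). \tag{4}$$

Given the unit vector $\boldsymbol\beta^{(j)}$, the algorithm chooses $\eta_j$ to minimize $RG^*(\mathbf b_\eta(\boldsymbol\beta^{(j)}))$ among the steps that lie in $\Omega$. It then obtains $\boldsymbol\beta^{(j+1)}$ by rescaling $\mathbf b_{\eta_j}(\boldsymbol\beta^{(j)})$ to unit length.

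Define the vector $\mathbf d(\boldsymbol\beta)$ by

$$d_i(\boldsymbol\beta)=\begin{cases}g_i(\boldsymbol\beta)+\lambda\operatorname{sgn}(\beta_i)&\text{if }\beta_i\ne0,\\ S_\lambda(g_i(\boldsymbol\beta))&\text{if }\beta_i=0.\end{cases} \tag{5}$$

Peña and Yohai call $\boldsymbol\beta$ *critical* when $g_i(\boldsymbol\beta)+\lambda\operatorname{sgn}(\beta_i)=0$ at every non-null coordinate and $|g_i(\boldsymbol\beta)|\le\lambda$ at every null coordinate. Thus, $\boldsymbol\beta$ is critical if and only if $\mathbf d(\boldsymbol\beta)=\mathbf 0$.

## 3 Descent Properties of the Algorithm

The first result is Theorem 1 of Peña and Yohai (2025), for both loss functions, together with the exact rate of decrease.

**Theorem 1.** *Let $\boldsymbol\beta\in\Omega$ be a unit vector. Then $\mathbf b_\eta(\boldsymbol\beta)\in\Omega$ for all small $\eta>0$ and, as $\eta\downarrow0$,*

$$RG^*(\mathbf b_\eta(\boldsymbol\beta))=RG^*(\boldsymbol\beta)-\eta\,\|\mathbf d(\boldsymbol\beta)\|_2^2+o(\eta). \tag{6}$$

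*In particular, if $\boldsymbol\beta$ is not critical, there is $\eta_0>0$ such that $RG^*(\mathbf b_\eta(\boldsymbol\beta))<RG^*(\boldsymbol\beta)$ for every $0<\eta\le\eta_0$.*

**Proof.** Given in Appendix A.1.

The unit norm is not an additional hypothesis, since Peña and Yohai define $\mathbf g$ under this normalization. It cannot be dropped while keeping formula (2). For instance, when $p=1$ the function $RG^*$ is constant, whereas (2) and (5) would give $d(2)=-3\lambda$.

The second result is their Theorem 2. It refers to limit points in $\Omega$, because the loss and the notion of critical point are defined only there.

**Theorem 2.** *If no iterate $\boldsymbol\beta^{(j)}$ is critical, then every limit point $\boldsymbol\beta_0\in\Omega$ of the iterates is critical.*

**Proof.** Given in Appendix A.2.

## 4 Comparison with the Sufficient Decrease Argument

The shortest alternative proof that we know is an adaptation of the sufficient decrease argument. We describe it only for comparison.

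The standard lemmas do not apply directly to (4) with the penalty $\lambda\|\cdot\|_1$. The reason is that, if $\lambda>0$ and $\boldsymbol\beta$ has a null coordinate, $RG^*-\lambda\|\cdot\|_1$ fails to be differentiable at points arbitrarily close to $\boldsymbol\beta$. One remedy is to repeat their proof. Writing $\mathbf b=\mathbf b_\eta(\boldsymbol\beta)$ and $\boldsymbol\Delta=\mathbf b-\boldsymbol\beta$, this requires three steps.

1. Characterize soft thresholding as the solution of a minimization problem, and deduce that $\mathbf g'\boldsymbol\Delta+\lambda\|\mathbf b\|_1-\lambda\|\boldsymbol\beta\|_1\le-\|\boldsymbol\Delta\|_2^2/(2\eta)$.
2. Show that the left side differs from $RG^*(\mathbf b)-RG^*(\boldsymbol\beta)$ by $O(\|\boldsymbol\Delta\|_2^2)$. This uses a Lipschitz bound for $\nabla G^*$ and a separate estimate for the ratio of norms.
3. Show that $\boldsymbol\Delta\to\mathbf 0$ as $\eta\downarrow0$, and that $\boldsymbol\Delta\neq\mathbf 0$ at a non-critical point.

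Another remedy is to identify the normalized step as a proximal step on the unit sphere, with step size $\eta/(1+\eta\lambda\|\boldsymbol\beta\|_1)$, by means of Lemma D.1 of Huang and Wei (2019). One must then invoke a nonconvex sufficient decrease result and match its notion of stationarity with (5).

The proof in Appendix A.1 involves no auxiliary minimization problem, subdifferential or Lipschitz constant. There is no gain to be balanced against a quadratic remainder, because the step and the penalty are computed exactly. The only property of $G^*$ that it uses is differentiability at the starting point.

## 5 Conclusions

For small step sizes, the core components algorithm moves along a straight line on which the $L^1$ norm is linear. On this line the algorithm is gradient descent for a smooth function, and the descent theorem follows at once. The same argument applies to any differentiable loss with the penalty in (1), and so it covers other criteria for measuring the forecast errors.

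## Appendix

### A.1 Proof of Theorem 1

Write $\mathbf g$, $\mathbf d$ and $\mathbf b_\eta$ for their values at $\boldsymbol\beta$, and let $\psi(v)=\max\{-\lambda,\min\{v,\lambda\}\}$. In each of the three cases of (3) we have

$$S_{\eta\lambda}(v)=v-\eta\,\psi(v/\eta),\qquad \lambda\,|S_{\eta\lambda}(v)|=\psi(v/\eta)\,S_{\eta\lambda}(v). \tag{7}$$

Take $v=\beta_i-\eta g_i$. For all small $\eta>0$, the number $\psi(v/\eta)=\psi(\beta_i/\eta-g_i)$ does not depend on $\eta$. It equals

$$u_i=\begin{cases}\lambda\operatorname{sgn}(\beta_i)&\text{if }\beta_i\neq0,\\ -\psi(g_i)&\text{if }\beta_i=0.\end{cases}$$

Note that $\mathbf u'\boldsymbol\beta=\lambda\|\boldsymbol\beta\|_1$, and that $\mathbf g+\mathbf u=\mathbf d$ because $g_i-\psi(g_i)=S_\lambda(g_i)$. Then, for small $\eta$, the identities (7) become

$$\mathbf b_\eta=\boldsymbol\beta-\eta\,\mathbf d,\qquad \lambda\|\mathbf b_\eta\|_1=\mathbf u'\mathbf b_\eta .$$

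Hence $\mathbf b_\eta$ lies in the open set $\Omega$ for small $\eta$, and at both $\boldsymbol\beta$ and $\mathbf b_\eta$ the function $RG^*$ coincides with the differentiable function

$$H(\mathbf b)=G^*(\mathbf b)+\frac{\mathbf u'\mathbf b}{\|\mathbf b\|_2}.$$

Since $\|\boldsymbol\beta\|_2=1$, by (2) we get

$$\nabla H(\boldsymbol\beta)=\nabla G^*(\boldsymbol\beta)-(\mathbf u'\boldsymbol\beta)\boldsymbol\beta+\mathbf u=\mathbf g+\mathbf u=\mathbf d .$$

Therefore,

$$RG^*(\mathbf b_\eta)-RG^*(\boldsymbol\beta)=H(\boldsymbol\beta-\eta\,\mathbf d)-H(\boldsymbol\beta)=-\eta\|\mathbf d\|_2^2+o(\eta).$$

This is (6). If $\boldsymbol\beta$ is not critical, then $\mathbf d\ne\mathbf 0$ and the right side is negative for all small $\eta>0$. $\qquad\blacksquare$

### A.2 Proof of Theorem 2

This is the classical continuity argument (see Zangwill, 1969), which Peña and Yohai also use.

Let $\boldsymbol\beta^{(j_l)}\to\boldsymbol\beta_0\in\Omega$, so that $\|\boldsymbol\beta_0\|_2=1$. By Theorem 1 and the choice of $\eta_j$, the sequence $RG^*(\boldsymbol\beta^{(j)})$ is decreasing. Since $RG^*$ is continuous, it follows that

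$$RG^*(\boldsymbol\beta^{(j)})\ge RG^*(\boldsymbol\beta_0)\quad\text{for all } j. \tag{8}$$

If $\boldsymbol\beta_0$ were not critical, Theorem 1 would give $\eta>0$ with $\mathbf b_\eta(\boldsymbol\beta_0)\in\Omega$ and $RG^*(\mathbf b_\eta(\boldsymbol\beta_0))<RG^*(\boldsymbol\beta_0)$. For this fixed $\eta$ the map $\mathbf b_\eta(\cdot)$ is continuous. Thus, for large $l$ we would have $\mathbf b_\eta(\boldsymbol\beta^{(j_l)})\in\Omega$ and, by the choice of $\eta_{j_l}$,

$$RG^*(\boldsymbol\beta^{(j_l+1)})\le RG^*\big(\mathbf b_\eta(\boldsymbol\beta^{(j_l)})\big)<RG^*(\boldsymbol\beta_0),$$

which contradicts (8). $\qquad\blacksquare$
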